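# Regret Saturates in the Number of Agents for Multi-Agent Stochastic Shortest Path Problems with Concatenated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-agent stochastic shortest path (MASSP) problem, $n$ agents learn over $K$ episodes to reach a common goal. Chavan, Trivedi and Hemachandra built linear transition models for such problems by concatenating one feature block per agent. We ask how hard this design is to learn when the agents are numerous, possibly far more numerous than the episodes. We show that the regret stops growing. With known costs and the other problem parameters fixed, the minimax regret is
$$\min\{\sqrt{nK},\;K^{4/5}\}$$
up to logarithmic factors in $n$ and $K$. No symmetry, sparsity or norm bound is assumed. The cause is that nonnegativity of probabilities forces the agents' influences on the dynamics to sum to at most one. If the division of this budget is disclosed in advance, the rate becomes $\min\{\sqrt{nK},K^{3/4}\}$. Our algorithms need only the global state and shared coins, while our lower bounds hold even for a central controller.

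## 1 Introduction

The stochastic shortest path (SSP) problem asks for the cheapest way to steer a random system to a goal [4]. When the dynamics are unknown, a learner is judged by its regret over $K$ episodes. If the transition kernel is linear in $d$ known features and optimal costs are at most $B$, the minimax regret is of order $dB\sqrt K$ up to logarithms [8, 16].

Trivedi and Hemachandra [19] introduced a version with $n$ agents and $nd$ features. Chavan, Trivedi and Hemachandra [5] proved a lower bound of order $2^{-n}d\sqrt{KB/n}$ for it. Their construction concatenates $n$ blocks, each describing one agent's move, and they suggest this design as a template for other multi-agent problems. Under it, the probability of a joint move is a sum of individual terms rather than a product.

Existing upper bounds say nothing about this design once $n$ exceeds $K$. This looks unavoidable, since every agent has its own unknown parameters and the cost may couple the agents arbitrarily. It leads to our question:

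*With concatenated features, does adding agents keep making learning harder?*

It does so only until $n\approx K^{3/5}$. Proving this involves four difficulties.

(i) **No assumed sparsity.** All $nd$ parameters may be nonzero. We show that validity of the kernel is equivalent to an $\ell_1$ constraint on the agents' influences.

(ii) **An unknown division of influence.** An optimistic learner can assign the whole budget to a new agent in every episode. We instead give each agent the least influence consistent with the data, and explore separately.

(iii) **Correlated agents.** The agents do not move independently. However, each has its own Markov marginal, so all of them can explore at once.

(iv) **Hard instances within the budget.** We hide a set of weakly influential agents. Their small effects add up in a final cost, while searching for them in parallel incurs a congestion cost.

Our contributions are as follows.

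- **Structure.** We characterize the kernels that concatenated features can express (Theorem 1).
- **Saturation.** We prove the minimax rate $\widetilde\Theta(\min\{\sqrt{nK},K^{4/5}\})$ (Theorems 2 and 3). Regret is thus sublinear with up to $\exp(K^{c})$ distinct agents, for some $c>0$. For regular kernels with orthogonal features, defined below, the bounds match in all of $n,d,K,B$ and $c_{\min}$.
- **The value of knowing who matters.** Disclosing the influences lowers the exponent from $4/5$ to exactly $3/4$. For regular kernels and large $K$, the rate is $\widetilde\Theta(dB\sqrt{nK})$ with or without disclosure.

### 1.1 Related work

**Learning in SSPs.** Cohen et al. [7] obtained the tabular minimax rate through a reduction to finite horizons with a terminal cost, which Chen et al. [6] extended to linear models. We use a variant of this reduction. For unrestricted features of dimension $nd$, the results of [8, 16] give the rate $ndB\sqrt K$, which becomes linear in $K$ when $nd\approx\sqrt K$.

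**Multi-agent SSPs.** The closest work is [5]. An upper bound of $\widetilde O(B^{1.5}d\sqrt{nK/c_{\min}})$ is reported in [19], with private costs. We do not use it; by [16], a $\sqrt n$ rate requires some restriction on the features. Jonáš et al. [15] study planning in a known model for the first arrival of several agents.

**Many agents and many parameters.** Regret bounds for factored MDPs grow polynomially with the number of factors [17, 18]. Mean-field methods avoid this growth through interchangeable agents [13]. Parallel exploration also appears in best-arm identification with additive rewards [21]. Sparse bandits and MDPs admit nearly dimension-free $K^{2/3}$ regret under sparsity and exploration assumptions [11, 12]. We borrow from [11] the idea of an informative but expensive action. Our estimation step parallels estimation over $\ell_1$ balls [9].

| Reference | Features | Upper bound | Lower bound |
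|---|---|---|---|
| [8, 16] | unrestricted | $ndB\sqrt K+n^2d^2B$ | $ndB\sqrt K$ |
| [5] | concatenated | – | $2^{-n}d\sqrt{KB/n}$ |
| **This work** | concatenated | $\min\{dB\sqrt{nK},\,(dH)^{2/5}(BK)^{4/5}\}$ | both rows below |
| **This work** | concatenated, orthogonal | $\min\{B\sqrt{dnK},\,d^{1/5}H^{2/5}(BK)^{4/5}\}$ | matching |
| **This work** | concatenated, influences disclosed | $\min\{dB\sqrt{nK},\,d^{1/2}H^{1/4}BK^{3/4}\}$ | matching |

*Table 1. Logarithms are omitted and $H=B/c_{\min}$. The last three rows concern regular kernels, in the range where the entry is at most $BK$.*

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

Agents $i\in[n]$ move on a finite node set $\mathcal V$ with goal node $g$. Agent $i$ has a finite action set $\mathcal A_i$. A global state is $\mathbf s\in\mathcal V^n$, and a joint action is $\mathbf a\in\prod_i\mathcal A_i$. Each episode starts at $\mathbf s_{\rm init}$ and ends at $\mathbf g=(g,\dots,g)$.

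Outside $\mathbf g$, a step costs $c(\mathbf s,\mathbf a)\in[c_{\min},1]$, where $c_{\min}>0$. We assume that a proper policy exists. The optimal value $V^*$ then satisfies the Bellman equation and is attained by a stationary policy [4]. Let $B^*=\max_{\mathbf s}V^*(\mathbf s)$, let $B\ge\max\{1,B^*\}$ be a known bound, and put $H=B/c_{\min}$.

Write $x_i=(s_i,a_i)$. From $x_i$, agent $i$ moves within a known nonempty set $\mathcal O_i(x_i)$ of at most $q$ nodes, with $\mathcal O_i(g,a_i)=\{g\}$. For example, $q=2$ if an agent picks a link and either crosses it or stays. Let $\mu_i(\cdot|x_i)$ be uniform on $\mathcal O_i(x_i)$, and let $\mathcal S(\mathbf s,\mathbf a)=\prod_i\mathcal O_i(x_i)$.

Throughout, $q\ge2$ is fixed. The notation $\widetilde O$ hides constants depending on $q$ and powers of $\log(2ndKH)$.

### 2.2 Problem formulation

**Assumption 1 (concatenated features).** There are known $\phi_i(y|x)\in\mathbb R^d$ and unknown $\theta_i\in\mathbb R^d$ such that, for every $(\mathbf s,\mathbf a)$,
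$$\mathbb P(\mathbf s'|\mathbf s,\mathbf a)=\frac{\mathbb 1\{\mathbf s'\in\mathcal S(\mathbf s,\mathbf a)\}}{|\mathcal S(\mathbf s,\mathbf a)|}\sum_{i=1}^n\langle\phi_i(s_i'|x_i),\theta_i\rangle .$$

This is the design of [5] on a general network, with their normalization by the number of possible next states applied to every coordinate. Remark 1 treats their original normalization.

Let $\psi_i(\cdot|x)$ be $\phi_i(\cdot|x)$ minus its $\mu_i(\cdot|x)$-mean. Call $f_i=\langle\psi_i,\theta_i\rangle$ the *tilt* of agent $i$. Since probabilities sum to one,
$$\mathbb P(\mathbf s'|\mathbf s,\mathbf a)=\frac{1+\sum_i f_i(s_i'|x_i)}{|\mathcal S(\mathbf s,\mathbf a)|},\qquad \mathbf s'\in\mathcal S(\mathbf s,\mathbf a).\tag{1}$$
For a possible tilt $f$ of agent $i$, define
$$w(f)=\max_{x,\;y\in\mathcal O_i(x)}\big(-f(y|x)\big),\qquad \|f\|_x^2=\sum_y\mu_i(y|x)f(y|x)^2 .$$
The *influence* of agent $i$ is $w_i=w(f_i)$. Also set $G_i(x)=\sum_y\mu_i(y|x)\psi_i(y|x)\psi_i(y|x)^\top$.

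Three optional conditions refine our bounds.

- The kernel is *regular* if the numerator in (1) is always at least $1/2$.
- The features are *orthogonal* if every $G_i(x)$ is diagonal. Tabular tilts can be parametrized in this way. We put $d_\star=d$ for orthogonal features and $d_\star=d^2$ otherwise.
- The influences are *disclosed* if the learner is given numbers $\bar w_i\ge w_i$ with $\sum_i\bar w_i\le1$.

**Algorithm.** The agents know $K$ and the model, including the cost, except for the $\theta_i$. They observe the global state and may share random coins. In our lower bounds they may also communicate without restriction.

**Performance criteria.** The regret $R(K)$ is the total cost of $K$ episodes minus $KV^*(\mathbf s_{\rm init})$. The minimax regret of a class is the smallest worst-case value of $\mathbb E[R(K)]$ that an algorithm can achieve on it.

## 3 Our approach

### 3.1 Construction of hard-to-learn instances

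Let $B\ge2$ and $c_{\min}\le1/2$. Put $H_0=\lfloor H/4\rfloor\ge H/8$ and $B_0=\lfloor B/2\rfloor\ge B/4$. Take $\Delta>0$ and positive integers $r,u,D,A$ such that
$$ru\le n,\qquad A\ge2,\qquad AD\le d-1,\qquad\min\{u,D\}=1 .$$
Form $r$ disjoint *teams* of $u$ agents. Every agent either idles or is *active* and plays a vector $a\in[A]^D$.

**Network.** An episode has $H_0$ *scoring steps* followed by $B_0$ *final steps*. An agent's node is a word, initially empty. In a scoring step it appends its status, idle or active, and a random sign $\sigma_i\in\{-1,1\}$. Thus $q=2$. Each word of length $H_0$ begins its own deterministic path of $B_0$ steps to $g$. The node set does not depend on $n$, $d$ or $K$.

**Costs.** A scoring step is *congested* if some team has two or more active members. It then costs $1$, and otherwise it costs $c_{\min}$.

In each scoring step, a team's *representative* is its first active member, or its first member if all idle. Let $S$ be the sum of the representatives' signs over all teams and scoring steps of the episode. The agents' words determine $S$. Each final step costs
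$$\tfrac34-\tfrac14\sin(\lambda S),\qquad \lambda=\frac1{4\sqrt{rH_0}} .$$
States in which agents are at different depths are unreachable, and we give them cost $c_{\min}$.

**Features.** Let $\chi(a)\in\{0,1\}^{D\times A}$ have entries $\mathbb 1\{a_j=\alpha\}$, and let $\chi(\text{idle})=0$. In scoring steps set $\phi_i=(\sigma_i\chi(a_i),1/n)$, and elsewhere set $\phi_i=(0,1/n)$. Pad with zeros to dimension $d$.

**Instances.** For each team $k$ and slot $j\in[D]$, choose a *key* $(i,\alpha)$, where $i$ belongs to team $k$ and $\alpha\in[A]$. Set $\theta_i=(\vartheta_i,1)$, with $\vartheta_{i,j,\alpha}=\Delta$ for the keys and all other entries zero. A *full* instance has all $rD$ keys. We also include the instances obtained by deleting one key.

The key $(i,\alpha)$ of slot $j$ is *played* in a scoring step if agent $i$ is active with $a_{i,j}=\alpha$. It is *matched* if, in addition, $i$ is the representative.

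**Lemma 1.** *If $rD\Delta\le1/2$, every instance above satisfies Assumption 1, is regular, and has $B/8\le B^*\le B$. If $D=1$, the features are orthogonal.*

Number the scoring steps of all episodes $t=1,\dots,T$, where $T=KH_0$. Let $\nu_t$ be the number of keys matched at step $t$, and let $N$ be the number of congested steps.

**Lemma 2.** *Consider such an instance with $\bar\nu$ keys, and suppose $H_0\bar\nu\Delta\tan\lambda\le1/2$. Every algorithm satisfies*
$$\mathbb E[R(K)]\ge\frac12\mathbb E N+\frac{B_0\Delta\tan\lambda}{4}\Big(0.9\,\bar\nu T-\mathbb E\sum_{t=1}^T\nu_t\Big).$$

**Where does the exponent $4/5$ come from?** Informally, take $d,B,H$ constant and $n\ge\sqrt K$. The budget allows $r$ keys of size $1/r$. Together they shift $S$ by a constant against noise of size $\sqrt r$, so missing them costs $K/\sqrt r$ in total. Finding them takes about $r^2$ observations of every agent, which means $r^2$ congested steps or $nr$ uncongested ones. At $r=\max\{K^{2/5},K/n\}$ neither search pays, and the regret is $\min\{K^{4/5},\sqrt{nK}\}$.

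### 3.2 Learning algorithms

Put
$$\ell=\lceil\log_2(4K)\rceil,\qquad \bar B=3\ell B,\qquad L=\lceil\bar B/c_{\min}\rceil .$$
Time is divided into intervals $m=1,2,\dots$. An *ordinary* interval ends when $\mathbf g$ is reached or its cost reaches $\bar B$, so it has at most $L$ steps. Its *loss* is its cost, plus $2B$ if it ends outside $\mathbf g$. The loss lies in $[0,2\bar B]$.

For a kernel $\mathbb Q$ and a deterministic history-dependent policy $\pi$, let $J_{\mathbb Q}(\pi)$ be the expected loss of an ordinary interval from the current state. Let $x_i^h$ denote agent $i$'s node and action at step $h$ of the interval.

**Lemma 3.** *Consider any learner whose intervals have at most $L$ steps. At the start of interval $m$ it can compute nonempty compact sets $\mathcal C_{m,i}$ of tilts, and functions $b_{m,i}\ge0$ vanishing at node $g$, with the following properties.*

*(a) Let $\mathcal E_m$ be the event that $f_i\in\mathcal C_{m,i}$ for all $i$. The probability that interval $m$ occurs and $\mathcal E_m$ fails is at most $m^{-2}$.*

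*(b) For all $f,f'\in\mathcal C_{m,i}$ and all $x$, we have $\|f-f'\|_x^2\le b_{m,i}(x)$.*

*(c) Put $Z_{m,i}=\min\{1,\sum_h b_{m,i}(x_i^h)\}$. For every $i$ and $m'$,*
$$\sum_{m\le m'}Z_{m,i}\le\gamma(m'):=56q^2d_\star\log^2(3ndLm').$$

**Algorithm O (optimism).** Set $\bar w_i=1$ if the influences are not disclosed. At the start of each interval, minimize $J_{\mathbb Q}(\pi)$ jointly over $\pi$ and over kernels $\mathbb Q$ of the form (1) whose tilts satisfy
$$f_i'\in\mathcal C_{m,i},\qquad w(f_i')\le\bar w_i,\qquad\sum_iw(f_i')\le1 .$$
Run an ordinary interval with the minimizing policy, or with any policy if no kernel qualifies.

**Algorithm S (shrink and explore).** Fix $\eta\in(0,1)$. At the start of each interval:

1. For each $i$, let $\hat f_i$ minimize $w$ over $\mathcal C_{m,i}$. If $\sum_iw(\hat f_i)>1$, replace all $\hat f_i$ by zero. Let $\hat{\mathbb P}$ be the resulting kernel (1).
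2. With probability $1-\eta$, run an ordinary interval with a minimizer of $J_{\hat{\mathbb P}}$.
3. Otherwise, explore for $L$ steps or until $\mathbf g$ is reached. Each agent $i$ follows a policy depending only on its own path in the interval. This policy maximizes the expectation of $Z_{m,i}$ over $L$ steps under the one-agent kernel $\mu_i(1+\hat f_i)$.

With fixed tie-breaking, every agent can reproduce all actions from the observed states and the shared coins. Neither algorithm sends messages.

## 4 Theoretical results

We first describe what the design can express.

**Theorem 1 (structure of the kernel).** *Let $f_1,\dots,f_n$ be functions such that each $f_i(\cdot|x)$ has $\mu_i(\cdot|x)$-mean zero.*

*(a) Formula (1) defines a transition kernel if and only if $\sum_iw_i\le1$. It is regular if and only if $\sum_iw_i\le1/2$. Moreover, $|f_i|\le qw_i$.*

*(b) Under such a kernel, the next node of agent $i$ has law $\mu_i(\cdot|x_i)(1+f_i(\cdot|x_i))$ given $(\mathbf s,\mathbf a)$.*

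*(c) The kernel can be sampled as follows. Select at most one agent, choosing $i$ with probability $w_i$. The selected agent moves according to $\mu_i(1+f_i/w_i)$, and all others move independently and uniformly.*

To state the regret bounds, define
$$\varepsilon_1(z)=\Big(\frac{nz}{K}\Big)^{1/2},\qquad \varepsilon_2(z)=\Big(\frac{zH^2}{BK}\Big)^{1/5},\qquad \varepsilon_3(z)=\Big(\frac{zH}{K}\Big)^{1/4}.$$

**Theorem 2 (lower bounds on regret).** *Let $n,K\ge1$, $d\ge3$, $B\ge2$ and $c_{\min}\le1/2$. In each case below, every algorithm has*
$$\mathbb E[R(K)]\ge2^{-17}\varepsilon BK$$
*on some regular instance with $q=2$ and $B/8\le B^*\le B$.*

*(a) The features are orthogonal, and $\varepsilon=\min\{1,\varepsilon_1(d),\varepsilon_2(d)\}$.*

*(b) The influences are disclosed, and $\varepsilon=\min\{1,\varepsilon_1(d^2),\varepsilon_3(d^2)\}$.*

**Theorem 3 (upper bounds on regret).** *Under Assumption 1, let $\kappa=1$ if the kernel is regular and $\kappa=H$ otherwise. In each case below, if $\kappa\varepsilon^2\le1$, then*
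$$\mathbb E[R(K)]=\widetilde O\big(\sqrt\kappa\,\varepsilon BK\big).$$

*(a) Algorithm O is used, and $\varepsilon=\varepsilon_1(d_\star)$.*

*(b) Algorithm S is used with $\eta=\varepsilon B/(8L)$, and $\varepsilon=\varepsilon_2(d_\star)$.*

*(c) Algorithm O is used with disclosed influences, and $\varepsilon=\varepsilon_3(d_\star)$.*

Choosing the applicable case with the smallest $\varepsilon$ answers our question. Neither regularity nor orthogonality is needed for this conclusion.

**Corollary 1.** *Fix $d\ge3$, $B\ge2$ and $c_{\min}\le1/2$. For all $n$, and all $K$ above a constant independent of $n$, the minimax regret under Assumption 1 is*
$$\widetilde\Theta\big(\min\{\sqrt{nK},\,K^{4/5}\}\big).$$
*With disclosed influences it is $\widetilde\Theta(\min\{\sqrt{nK},K^{3/4}\})$.*

**Remark 1.** In the notation of [5], their instances have the form (1). An agent outside the goal has tilt
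$$\pm\big((1-2\delta)/n-2^{r}\langle a_i,\theta_i\rangle\big),$$
where their $r$ counts the agents outside the goal. Their parameter range gives $|f_i|<1/(2n)$. Replacing $2^r$ by $2^n$ yields a regular instance of Assumption 1 with the same transitions from $\mathbf s_{\rm init}$. Parts (a) and (c) of Theorem 3 also cover their instances unchanged, because those proofs allow $x_i$ to be the whole pair $(\mathbf s,\mathbf a)$ as long as $\sum_iw_i\le1$.

**Remark 2.** Without disclosure, the budget alone does not give saturation: it matters that each block depends only on its own agent. If the features of Section 3.1 are set to $(0,1/n)$ in congested steps, the lower bound becomes $2^{-17}BK\min\{1,\varepsilon_1(d)\}$. This is linear in $K$ for $nd\ge K$. The proof is at the end of Appendix B.

## 5 Outline of proofs

### 5.1 Proof sketch of Theorem 1

Each agent's node, action and next node can be chosen separately. Hence all tilts can attain their minima in the same transition, and nonnegativity of that one probability is the budget constraint. Appendix A gives the details.

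### 5.2 Proof sketch of Theorem 2

By Lemma 2, an algorithm with small regret has few congested steps and matches most keys. We compare each full instance with the instance in which one key is deleted, following the bandit argument of [3] and its use for parallel tasks in [2]. Few congested steps leave too little information to match the keys. Appendix B gives the details.

### 5.3 Proof sketch of Theorem 3

The regret of an interval is controlled by the distance between the true and estimated path laws. Write $\mathsf h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$, and write $\mathrm{TV}$ for total variation distance. Part (a) below is a truncated form of the Hellinger chain rule [10, 14].

**Lemma 4.** *Let $P,Q$ be laws of a finite-valued sequence $(\omega_1,\dots,\omega_L)$, with conditional laws $P_h,Q_h$ given $\omega_{<h}$. Let $e_h\ge0$ be functions of $\omega_{<h}$, and put $W=\min\{1,\sum_he_h\}$.*

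*(a) If $\mathsf h^2(P_h,Q_h)\le e_h$ always, then $\mathrm{TV}(P,Q)^2\le24\,\mathbb E_PW$ and $\mathbb E_QW\le50\,\mathbb E_PW$.*

*(b) If $\mathrm{TV}(P_h,Q_h)^2\le e_h$ always, then $\mathrm{TV}(P,Q)^2\le4L\,\mathbb E_PW$.*

The squared one-step error splits into a sum over agents. Under Algorithm S, agent $i$'s total contribution is bounded both by about $\gamma/\eta$, through exploration, and by about $w_i^2LK$, through shrinkage. The geometric mean of these bounds is linear in $w_i$, so summing with $\sum_iw_i\le1$ removes $n$. Appendix C gives the details.

## 6 Discussion

Concatenated features can be learned with very many distinct agents. Theorem 1(c) shows the corresponding limit on their use as a model: at each step, at most one agent departs from the uniform move.

Two gaps remain in the secondary parameters. For regular kernels with general features and undisclosed influences, our bounds differ by a factor of at most $\sqrt d$, and by at most $d^{1/5}$ for large $n$. For irregular kernels there is a further factor $\sqrt H$.

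The upper bounds use known costs and exact planning over joint policies, so we make no claim of computational efficiency. The lower bounds use a larger network than [5] and nonuniform costs. We do not know whether the exponent $4/5$ persists when the sets $\mathcal O_i$ cannot depend on the action.

# Appendix

## A Proof of Theorem 1

(a) The tilts are centered, so (1) sums to one. The triples $(s_i,a_i,s_i')$ with $s_i'\in\mathcal O_i(s_i,a_i)$ can be chosen separately for each $i$. Hence the minimum of the numerator of (1) is exactly $1-\sum_iw_i$, which gives both equivalences. For each $x$, the at most $q$ values $f_i(y|x)$ sum to zero and are at least $-w_i$. Thus $|f_i|\le qw_i$.

(b) Sum (1) over the next nodes of the other agents. Their tilts average to zero.

(c) If $w_i=0$, then $f_i=0$. The described procedure has density
$$\Big(1-\sum_iw_i\Big)+\sum_{i:\,w_i>0}w_i(1+f_i/w_i)=1+\sum_if_i$$
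relative to the uniform law on $\mathcal S(\mathbf s,\mathbf a)$. ∎

## B Proof of Theorem 2

**Parameters.** Put
$$\zeta=2^{-7},\qquad r=\min\{n,\lfloor H_0/\varepsilon^2\rfloor\},\qquad\Delta=\frac{\zeta\varepsilon}{D\sqrt{rH_0}} .$$
In case (a), take $u=\lfloor n/r\rfloor$, $D=1$ and $A=d-1$. In case (b), take $u=1$, $D=\lfloor(d-1)/2\rfloor$ and $A=2$. In case (b) we disclose $\bar w_i=D\Delta$ for team members and $\bar w_i=0$ for all other agents.

Since $rD\Delta=\zeta\varepsilon\sqrt{r/H_0}\le\zeta$, Lemma 1 applies. Since $\lambda\le\tan\lambda\le2\lambda$, we have
$$H_0rD\Delta\tan\lambda\in[\zeta\varepsilon/4,\;\zeta\varepsilon/2].$$
Hence Lemma 2 applies, and
$$R_0:=\frac{B_0\Delta\tan\lambda}{4}\,rDT\quad\text{satisfies}\quad\frac{\zeta\varepsilon BK}{64}\le R_0\le\varepsilon BK .$$

We claim that
$$\Delta^2\,\frac{T+(u-1)\varepsilon BK}{uA}\le\frac1{16}.\tag{2}$$
Note that $r\ge H_0/(2\varepsilon^2)$ whenever $r<n$.

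In case (a), $ru\ge n/2$ and $A\ge d/2$. Using $\varepsilon\le\varepsilon_1(d)$, the term containing $T$ equals
$$\frac{\zeta^2\varepsilon^2K}{ruA}\le4\zeta^2 .$$
The other term vanishes unless $r<n$. In that case $\varepsilon\le\varepsilon_2(d)$ bounds it by
$$\frac{\zeta^2\varepsilon^3BK}{rH_0A}\le\frac{256\,\zeta^2\varepsilon^5BK}{dH^2}\le256\zeta^2 .$$

In case (b), $D\ge d/4$, so the left side of (2) is at most $8\zeta^2\varepsilon^2K/(d^2r)$. This is at most $8\zeta^2$ if $r=n$. If $r<n$, it is at most $128\zeta^2\varepsilon^4K/(d^2H)\le128\zeta^2$.

Since $260\zeta^2\le1/16$, inequality (2) holds in both cases.

**Few congested steps.** Suppose that an algorithm has expected regret below $R_0/10$ on every instance of the family. Since $\nu_t\le\bar\nu\le rD$, Lemma 2 gives
$$R_0/10>\tfrac12\mathbb EN-R_0/10 .$$
Thus $\mathbb EN\le\varepsilon BK$ on every instance, including those with a deleted key.

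**Few matches.** Fix a team $k$, a slot $j$, and all the other keys. Let $P_0$ be the law of the interaction when the key of $(k,j)$ is deleted. Let $P_\xi$ be the law when it equals $\xi$, one of $uA$ candidates.

Let $T_\xi$ and $O_\xi$ count the steps in which candidate $\xi$ is matched and played, respectively. A team has one representative per step, and at most one active member in an uncongested step. Therefore
$$\sum_\xi T_\xi\le T,\qquad\sum_\xi O_\xi\le T+(u-1)N.\tag{3}$$

The two kernels agree unless $\xi$ is played. When it is played, their densities relative to the uniform law differ by $\pm\Delta$ and are at least $1/2$. The one-step KL divergence is then at most the $\chi^2$ divergence, which is at most $2\Delta^2$. The chain rule gives
$$\mathrm{KL}(P_0\|P_\xi)\le2\Delta^2\,\mathbb E_0O_\xi ,$$
also for randomized algorithms. By Pinsker's inequality,
$$\mathbb E_\xi T_\xi\le\mathbb E_0T_\xi+T\Delta\sqrt{\mathbb E_0O_\xi}.$$
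Average over $\xi$, and use Jensen's inequality, (3) and (2):
$$\frac1{uA}\sum_\xi\mathbb E_\xi T_\xi\le\frac T{uA}+\frac T4\le\frac{3T}4 .$$

Now average over the other keys and sum over $(k,j)$. Some full instance has $\mathbb E\sum_t\nu_t\le\frac34rDT$. By Lemma 2 its expected regret is at least $0.15R_0$, a contradiction. Hence some instance has expected regret at least $R_0/10\ge2^{-17}\varepsilon BK$. ∎

**Proof of Remark 2.** Count keys as played or matched only in uncongested steps. Lemmas 1 and 2 keep their conclusions, apart from the dependence of the features on the joint action. The second bound in (3) becomes $\sum_\xi O_\xi\le T$. The term containing $u-1$ therefore disappears from (2), and it was the only use of $\varepsilon\le\varepsilon_2(d)$. ∎

## C Proof of Theorem 3

Let $M$ be the total number of intervals, possibly infinite. Fix an integer $m_0\ge1$ and put $\bar M=\mathbb E\min\{M,m_0\}$. Until the last paragraph, sums over $m$ run up to $\min\{M,m_0\}$.

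Let $\mathcal F_m$ be the history before interval $m$ and its coin. Set $\eta=0$ for Algorithm O. Since $\gamma$ is concave on $[1,\infty)$, Lemma 3(c) gives
$$\mathbb E\sum_mZ_{m,i}\le\bar\gamma:=\gamma(\bar M).\tag{4}$$

### C.1 Distance between path laws

Let $\mathbb Q$ be a kernel of the form (1) with tilts $f_i'$. Let $p,p'$ be the one-step densities of $\mathbb P,\mathbb Q$ relative to the uniform law $\mu$ on $\mathcal S(\mathbf s,\mathbf a)$. Under $\mu$ the coordinates are independent and the tilts are centered, so
$$\mathbb E_\mu(p-p')^2=\sum_i\|f_i-f_i'\|_{x_i}^2 .$$
This quantity bounds the squared one-step total variation distance. If $p\ge1/2$, it also bounds
$$\mathsf h^2=\tfrac12\,\mathbb E_\mu\frac{(p-p')^2}{(\sqrt p+\sqrt{p'})^2}.$$

Let $\Lambda=1$ if $\mathbb P$ is regular and $\Lambda=L$ otherwise, so that $\Lambda=\widetilde O(\kappa)$. Let $\mathbb P^\pi,\mathbb Q^\pi$ be the path laws of an ordinary interval, padded to length $L$ with a dummy symbol. Lemma 4 gives
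$$\mathrm{TV}(\mathbb P^\pi,\mathbb Q^\pi)^2\le24\Lambda\sum_i\mathbb E\min\Big\{1,\sum_h\|f_i-f_i'\|^2_{x_i^h}\Big\}.\tag{5}$$
The hypotheses of Lemma 4 are symmetric, so the expectation may be taken under either path law.

For each algorithm we now define an $\mathcal F_m$-measurable $D_m\ge0$, equal to zero outside $\mathcal E_m$. It will have the property that, on $\mathcal E_m$, the policy $\pi_m$ chosen for an ordinary interval satisfies
$$J_{\mathbb P}(\pi_m)\le\min_\pi J_{\mathbb P}(\pi)+4\bar BD_m.\tag{6}$$
We then bound $\Gamma:=\mathbb E\sum_mD_m^2$.

### C.2 Algorithm O

On $\mathcal E_m$ the true kernel is a candidate, by Theorem 1(a). The selected pair $(\mathbb Q,\pi_m)$ thus satisfies $J_{\mathbb Q}(\pi_m)\le\min_\pi J_{\mathbb P}(\pi)$. Losses lie in $[0,2\bar B]$, so (6) holds with $D_m=\mathrm{TV}(\mathbb P^{\pi_m},\mathbb Q^{\pi_m})$.

Lemma 3(b) and Theorem 1(a) give
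$$\|f_i-f_i'\|_x^2\le\min\{b_{m,i}(x),\,4q^2\bar w_i^2\}.$$
Apply (5) under the true law and then (4):
$$\Gamma\le24\Lambda\sum_i\min\{\bar\gamma,\;4q^2\bar w_i^2L\bar M\}.$$
Using $\min\{a,b\}\le\sqrt{ab}$ for the second bound, we obtain
$$\Gamma\le24\Lambda n\bar\gamma\quad\text{in case (a)},\qquad\Gamma\le48q\Lambda\sqrt{\bar\gamma L\bar M}\quad\text{in case (c)}.\tag{7}$$

### C.3 Algorithm S

On $\mathcal E_m$ we have $w(\hat f_i)\le w_i$. Hence the estimates are not replaced by zero, and
$$\|f_i-\hat f_i\|_x^2\le\min\{b_{m,i}(x),\,4q^2w_i^2\}.\tag{8}$$
Since $\pi_m$ minimizes $J_{\hat{\mathbb P}}$, inequality (6) holds with $D_m=\max_\pi\mathrm{TV}(\mathbb P^\pi,\hat{\mathbb P}^\pi)$.

**Reduction to one agent.** Let $U_{m,i}$ be the maximum in step 3 of the algorithm. Exploring by maximizing a bonus follows reward-free learning [20]. We claim that every joint policy has $\mathbb E_{\hat{\mathbb P}^\pi}Z_{m,i}\le U_{m,i}$.

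To see this, let $U^h(v,z)$ be the largest expectation of
$$\min\Big\{1,\;z+\sum_{h'=h}^Lb_{m,i}(x^{h'})\Big\}$$
under the one-agent kernel $\mu_i(1+\hat f_i)$, starting at node $v$ at step $h$. By Theorem 1(b) and dynamic programming, $U^h\big(s_i^h,\sum_{h'<h}b_{m,i}(x_i^{h'})\big)$ is a supermartingale under $\hat{\mathbb P}^\pi$. It starts at $U_{m,i}$, and $U^h(v,z)\ge\min\{1,z\}$. Optional stopping at the end of the interval proves the claim.

Applying (5) under $\hat{\mathbb P}^\pi$, together with (8), gives
$$D_m^2\le24\Lambda\sum_iF_{m,i},\qquad F_{m,i}:=\mathbb 1_{\mathcal E_m}\min\{U_{m,i},\,4q^2w_i^2L\}.$$

**What exploration collects.** Let $z_{m,i}$ be the true expectation of $Z_{m,i}$, given $\mathcal F_m$ and given that interval $m$ explores. By (4),
$$\mathbb E\sum_mz_{m,i}\le\bar\gamma/\eta .$$
During exploration, agent $i$'s path follows the one-agent kernel $\mu_i(1+f_i)$, by Theorem 1(b). If the interval ends early, we extend this path at $g$, where $b_{m,i}=0$.

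On $\mathcal E_m$, apply Lemma 4 to the true and estimated laws of this path, with $e_h=b_{m,i}(x_i^h)$. The one-step bounds follow from (8) as in Appendix C.1. There are two cases.

If $w_i\le1/2$, the true one-agent density is at least $1/2$. Lemma 4(a) gives $U_{m,i}\le50z_{m,i}$, and therefore
$$\mathbb E\sum_mF_{m,i}\le\min\{50\bar\gamma/\eta,\;4q^2w_i^2L\bar M\}\le15qw_i\sqrt{\bar\gamma L\bar M/\eta}.$$

If $w_i>1/2$, Lemma 4(b) gives $U_{m,i}\le z_{m,i}+2\sqrt{Lz_{m,i}}\le3\sqrt{Lz_{m,i}}$. By Cauchy–Schwarz,
$$\mathbb E\sum_mF_{m,i}\le3\sqrt{\bar\gamma L\bar M/\eta}\le6w_i\sqrt{\bar\gamma L\bar M/\eta}.$$

Summing over agents and using $\sum_iw_i\le1$, we conclude that
$$\Gamma\le360q\Lambda\sqrt{\bar\gamma L\bar M/\eta}\quad\text{in case (b)}.\tag{9}$$

### C.4 From intervals to regret

Run the optimal stationary policy from a state $\mathbf s$. Cut its path into blocks, closing a block when its cost first reaches $2B$. Each block costs less than $3B$. By Markov's inequality, each successive block is completed with conditional probability at most $1/2$. The total cost therefore reaches $\bar B$ with probability at most $2^{-\ell}\le1/(4K)$. Hence
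$$\min_\pi J_{\mathbb P}(\pi)\le V^*(\mathbf s)+\frac B{2K}.\tag{10}$$

Let interval $m$ start at $\mathbf s_m$, end at $\mathbf s_m'$ and have cost $C_m$. Define
$$\rho_m=C_m+V^*(\mathbf s_m')-V^*(\mathbf s_m),\qquad I_m=\mathbb 1\{\mathbf s_m'\ne\mathbf g\}.$$
The Bellman equation gives $\mathbb E[\rho_m|\mathcal F_m]\ge0$.

In an ordinary interval, $\rho_m+BI_m$ is at most the loss minus $V^*(\mathbf s_m)$. In an exploring interval it is at most $L+2B\le2L$. By (6) and (10),
$$\mathbb E[\rho_m+BI_m\mid\mathcal F_m]\le\frac B{2K}+4\bar BD_m+2\bar B\,\mathbb 1_{\mathcal E_m^c}+2\eta L .$$
At most $K$ intervals end at $\mathbf g$, and $2\eta L\le\varepsilon B/4$. Sum over $m$, using Lemma 3(a) and Cauchy–Schwarz:
$$\mathbb E\sum_m\rho_m+B(\bar M-K)\le B\Big(\frac{\bar M}{2K}+\frac{\varepsilon\bar M}4+12\ell\sqrt{\bar M\Gamma}+12\ell\Big).\tag{11}$$

It remains to bound $\bar M$. Put $y=\max\{1,\bar M/K\}$. In cases (a), (b) and (c), respectively,
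$$nd_\star=\varepsilon^2K,\qquad \frac{d_\star L}{\eta}=\widetilde O\Big(\frac{d_\star H^2}{\varepsilon B}\Big)=\widetilde O(\varepsilon^4K),\qquad d_\star L=\widetilde O(\varepsilon^4K).$$
Thus (7) and (9) give
$$\Gamma\le\widetilde O(1)\,\kappa\varepsilon^2K\sqrt y\,(1+\log y)^2 .$$
Since $1+\log y\le9y^{1/8}$, there is a factor $c_1=\widetilde O(1)$, independent of $m_0$, such that
$$\sqrt{\bar M\Gamma}\le c_1\sqrt\kappa\,\varepsilon K\,y^{7/8}.\tag{12}$$
Drop the nonnegative first term of (11), and use $\varepsilon\le\sqrt\kappa\,\varepsilon\le1$. This gives
$$y\le4+48\ell+48\ell c_1y^{7/8}.$$
Hence $y\le(4+48\ell+48\ell c_1)^8=\widetilde O(1)$, uniformly in $m_0$.

Letting $m_0\to\infty$ shows that $K\le\mathbb EM=\widetilde O(K)$. In particular, all episodes end almost surely, and $\sum_{m\le M}\rho_m$ telescopes to $R(K)$. The $\rho_m$ are bounded, so dominated convergence applies in (11). With (12), this yields
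$$\mathbb E[R(K)]=\widetilde O\big(\sqrt\kappa\,\varepsilon BK+B\big).$$
Finally, $\varepsilon K\ge1$ in all three cases, so the last term is absorbed. ∎

## D Proof of intermediate lemmas

### D.1 Proof of Lemma 1

The last coordinates of the blocks contribute a total of $1$. The tilt of agent $i$ is $\sigma_i\langle\chi(a_i),\vartheta_i\rangle$ in scoring steps and zero elsewhere. Its influence is $\Delta$ times the number of keys it holds. So $\sum_iw_i\le rD\Delta\le1/2$, and Theorem 1(a) gives a regular kernel.

From any state, idling reaches $\mathbf g$ at cost at most $H_0c_{\min}+B_0\le B$. From $\mathbf s_{\rm init}$, the final steps alone cost at least $B_0/2\ge B/8$.

If $D=1$, then $\chi(a)$ has at most one nonzero entry, so every $G_i(x)$ is diagonal. ∎

### D.2 Proof of Lemma 2

Fix an episode and index its scoring steps by $h$. Let $S_h$ be the score after $h$ steps, with $S_0=0$. Condition on the past and on the action at step $h$.

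By (1), the signs of the $r$ representatives have probability mass function $2^{-r}(1+\sum_k\epsilon_k\sigma_k)$, where $\sum_k\epsilon_k=\Delta\nu_h$. With $\mathrm i=\sqrt{-1}$ and $\varrho=\cos^r\lambda\in(0,1]$, it follows that
$$\mathbb E\big[e^{\mathrm i\lambda(S_h-S_{h-1})}\,\big|\,\text{past, action}\big]=\varrho\,(1+\mathrm i\,\Delta\nu_h\tan\lambda).\tag{13}$$
Multiply by $e^{\mathrm i\lambda S_{h-1}}$ and take imaginary parts:
$$\mathbb E\sin(\lambda S_h)=\varrho\,\mathbb E\sin(\lambda S_{h-1})+\varrho\,\Delta\tan\lambda\;\mathbb E[\nu_h\cos(\lambda S_{h-1})].$$
Since $\nu_h\ge0$, unrolling this recursion shows that every algorithm has
$$\mathbb E\sin(\lambda S)\le\Delta\tan\lambda\sum_{h=1}^{H_0}\mathbb E\nu_h.\tag{14}$$

Because $u=1$ or $D=1$, the keys of a team all belong to one agent. Some fixed uncongested action therefore matches all $\bar\nu$ keys. Put $z=H_0\bar\nu\Delta\tan\lambda\le1/2$. By (13), repeating this action gives
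$$\mathbb E\sin(\lambda S)=\varrho^{H_0}\,\mathrm{Im}\,(1+\mathrm iz/H_0)^{H_0}.$$
The binomial expansion bounds the imaginary part below by $2z-\sinh z\ge0.95z$. Also $\varrho^{H_0}\ge1-rH_0\lambda^2/2=31/32$. The product is at least $0.9z$, so
$$V^*(\mathbf s_{\rm init})\le H_0c_{\min}+B_0\Big(\frac34-\frac{0.9z}4\Big).$$

Each congested step adds $1-c_{\min}\ge1/2$ to the algorithm's cost. Bound its final costs using (14), sum over episodes, and subtract $KV^*(\mathbf s_{\rm init})$. This gives the lemma. ∎

### D.3 Proof of Lemma 3

The argument adapts the self-normalized method of [1]. Fix an agent and drop its index.

**Normalization.** Only the span of the centered features matters. We may therefore assume that $G_{jj}(x)\le1$ and $|\theta_j|\le q$ for all $j$ and $x$, as follows.

In general, Auerbach's lemma gives a basis of a finite-dimensional normed space in which all basis vectors and coordinate functionals have norm one. Apply it with the supremum norm, use $|f|\le q$, and pad with zeros.

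For orthogonal features, instead rescale each nonzero coordinate so that $\max_xG_{jj}(x)=1$. Then use $\theta_j^2G_{jj}(x)\le\|f\|_x^2\le q^2$. In both cases, set $\theta_j=0$ for coordinates that vanish identically.

**Confidence sets.** Let $(x_t,y_t)$ be the agent's transitions before interval $m$. Define
$$\Sigma_m=I+\sum_tG(x_t),\qquad\hat\theta_m=\Sigma_m^{-1}\sum_t\psi(y_t|x_t),$$
$$\iota_m=\log(3ndLm),\qquad\beta_m=7q^2(d_\star/d)\,\iota_m .$$
Put $|v|_m^2=\max_j(\Sigma_m)_{jj}v_j^2$ for orthogonal features, and $|v|_m^2=v^\top\Sigma_mv$ otherwise. Set
$$\mathcal C_m=\{\langle\psi,\vartheta\rangle:\ |\vartheta-\hat\theta_m|_m^2\le\beta_m\},\qquad b_m(x)=4\beta_m\operatorname{tr}\big(\Sigma_m^{-1}G(x)\big).$$
At node $g$ we have $G(x)=0$, so $b_m$ vanishes there.

(a) By Theorem 1(b), $\psi(y_t|x_t)$ has conditional mean $G(x_t)\theta$. Let $\Xi$ be the running sum of $\psi(y_t|x_t)-G(x_t)\theta$, and let $\Sigma$ be the running version of $\Sigma_m$.

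For every $v$ we have $\langle v,\psi(y|x)\rangle^2\le q\,v^\top G(x)v$. By Hoeffding's lemma,
$$\exp\Big(\langle v,\Xi\rangle-\frac q2v^\top(\Sigma-I)v\Big)$$
is a supermartingale. Integrating over $v\sim N(0,I/q)$ gives the supermartingale $(\det\Sigma)^{-1/2}\exp\big(\Xi^\top\Sigma^{-1}\Xi/(2q)\big)$. By the maximal inequality, with probability at least $1-\delta$ we have at all times
$$\Xi^\top\Sigma^{-1}\Xi\le q\log\det\Sigma+2q\log(1/\delta).$$

Take $\delta=1/(ndm^2)$. We have $\det\Sigma_m\le(mL)^d$ and $\hat\theta_m-\theta=\Sigma_m^{-1}(\Xi-\theta)$. Hence
$$(\hat\theta_m-\theta)^\top\Sigma_m(\hat\theta_m-\theta)\le2qd\iota_m+8q\iota_m+2q^2d\le7q^2d\iota_m .$$
For orthogonal features, the same argument applies to each coordinate separately and gives $(\Sigma_m)_{jj}(\hat\theta_{m,j}-\theta_j)^2\le7q^2\iota_m$. A union bound over agents, and over coordinates in the orthogonal case, proves (a).

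(b) For either definition of $|\cdot|_m$,
$$v^\top G(x)v\le|v|_m^2\operatorname{tr}\big(\Sigma_m^{-1}G(x)\big).$$
The difference $v$ of two parameters in the confidence set has $|v|_m^2\le4\beta_m$.

(c) Let $t_m=\operatorname{tr}\big(\Sigma_m^{-1}(\Sigma_{m+1}-\Sigma_m)\big)$. Then
$$Z_m\le4\beta_m\min\{1,t_m\}\le8\beta_m\log(1+t_m)\le8\beta_m\log\frac{\det\Sigma_{m+1}}{\det\Sigma_m}.$$
Summing and using $\det\Sigma_{m'+1}\le(1+m'L)^d$ gives $\sum_{m\le m'}Z_m\le8\beta_{m'}d\,\iota_{m'}=\gamma(m')$. ∎

### D.4 Proof of Lemma 4

Expectations are under $P$ unless marked otherwise. Let $\tau$ be the largest $h\in\{0,\dots,L\}$ with $e_1+\dots+e_h\le1$. It is a stopping time because $e_{h+1}$ depends only on $\omega_{\le h}$. Moreover,
$$\sum_{h\le\tau}e_h\le W,\qquad P(\tau<L)\le\mathbb EW .$$

(a) Let $Y_h=\sqrt{Q(\omega_{\le h})/P(\omega_{\le h})}$, with $Y_0=1$. Then $Y_h^2$ is a supermartingale, and
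$$\mathbb E[Y_h\mid\omega_{<h}]=Y_{h-1}\big(1-\mathsf h^2(P_h,Q_h)\big).$$
Let $\tau'$ be the smaller of $\tau$ and the first $h$ with $Y_h>2$. Since $Y_{h-1}\le2$ for $h\le\tau'$,
$$1-\mathbb EY_{\tau'}\le2\,\mathbb EW,\qquad\mathbb E(Y_{\tau'}-1)^2\le2(1-\mathbb EY_{\tau'})\le4\,\mathbb EW .$$
If $\tau'<L$, then either $Y_{\tau'}>2$, which implies $Y_{\tau'}\le2(Y_{\tau'}-1)^2$, or else $Y_{\tau'}\le2$ and $\tau<L$. Therefore
$$\mathsf h^2(P,Q)=1-\mathbb EY_L\le1-\mathbb EY_{\tau'}+\mathbb E\big[Y_{\tau'}\mathbb 1\{\tau'<L\}\big]\le(2+8+2)\,\mathbb EW .$$
The first claim follows from $\mathrm{TV}^2\le2\mathsf h^2$. For the second, the pointwise bound $Q\le2P+2(\sqrt Q-\sqrt P)^2$ gives
$$\mathbb E_QW\le2\,\mathbb EW+4\mathsf h^2(P,Q)\le50\,\mathbb EW .$$

(b) Couple the two sequences maximally at each step for as long as they agree. A disagreement requires either a first disagreement by time $\tau$, or $\tau<L$. Hence
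$$\mathrm{TV}(P,Q)\le\mathbb E\sum_{h\le\tau}\sqrt{e_h}+P(\tau<L)\le\sqrt{L\,\mathbb EW}+\mathbb EW\le2\sqrt{L\,\mathbb EW}.\qquad∎$$
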